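\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nA}{\bm{L}}
\newcommand{\nEA}{\bm{\mathcal{L}}}
\newcommand{\EA}{\bm{\mathcal{A}}}
\newcommand{\ED}{\bm{\mathcal{D}}}
\newcommand{\sCov}{\widehat{\bm{\Sigma}}(T)}
\newcommand{\Cov}{\bm{\Sigma}(T)}
\newcommand{\dmin}{\delta_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of covariance concentration\\
for blind identification of stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Schaub, Segarra, and Tsitsiklis: the sample covariance of snapshots of a diffusion on a stochastic block model is close to the covariance that the expected network would produce.
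The original proof combines the matrix Bernstein inequality, a Chernoff bound, and a covariance estimate that rests on martingale inequalities in smooth normed spaces.
We replace all three by one lemma, proved in about half a page by grouping closed walks according to which steps use the same edge.
The resulting proof is self-contained and invokes no concentration theorem.
It gives the same bound under the same hypotheses, with an explicit constant and a smaller failure probability.
\end{abstract}

\section{Introduction}

We study what $s$ snapshots of a linear process reveal about the hidden network on which the process runs.
An adjacency matrix $\bm A$ is drawn once from a stochastic block model (SBM), and $s$ trajectories of
\begin{equation}\label{eq:dynamics}
  \bm x^{(i)}_{t+1}=f(\bm A)\,\bm x^{(i)}_t,\qquad i=1,\dots,s,
\end{equation}
start from independent isotropic vectors.
Only the states at one time $T$ are recorded (see Section~\ref{sec:problem} for details).
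The main theorem of Schaub, Segarra, and Tsitsiklis~\cite[Theorem 4.1]{SST} bounds the distance between the sample covariance of these states and a deterministic matrix that encodes the SBM.
Our aim is a simpler proof of that theorem.

\subsection{Motivation}
The guarantees in~\cite{SST} for partition recovery and parameter estimation both derive from this bound.
Its difficulty lies in three random fluctuations: those of the adjacency matrix, of the degrees, and of the sample covariance.
In~\cite{SST} each is handled by a different imported theorem, and two of these theorems have substantial proofs.
One count of closed walks turns out to control all three fluctuations.

\subsection{Contributions}
First, we give a single short proof of a Bernstein tail bound for sums of independent vectors and for symmetric matrices with independent entries (Lemma~\ref{lem:tail}).
It uses the Cauchy--Schwarz and Markov inequalities and the exponential series.

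Second, we deduce the main theorem of~\cite{SST} with its degree threshold and its error bound unchanged (Theorem~\ref{thm:main}).
The version for polynomial filters follows as well (Theorem~\ref{thm:filter}).

\subsection{Related work}
For the network, the proof in~\cite{SST} follows Chung and Radcliffe~\cite{CR}; see also Oliveira~\cite{Oliveira}.
It applies the matrix Bernstein inequality, whose standard proof goes through Lieb's concavity theorem~\cite{Tropp12,Tropp26}, and a Chernoff bound for the degrees.
For the samples it quotes Bunea and Xiao~\cite[Theorem 2.1]{BX}, who build on a martingale inequality of Juditsky and Nemirovski~\cite{JN}.
We keep the deterministic steps of~\cite{SST}, namely the splitting of the error and the comparison of powers and of eigenvalues, as well as the degree renormalization of~\cite{CR,Oliveira}.
We replace all of the probabilistic input.

There are lighter routes to matrix concentration than Lieb's theorem.
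One uses exchangeable pairs~\cite{MJCFT}, and another uses symmetrization and a matrix Khintchine inequality~\cite{Tropp15}.
Both need trace inequalities for noncommuting matrices.
Their bounds also depend on the dimension, so the sampling error would still call for a separate argument.

Neither of the two inequalities in Lemma~\ref{lem:tail} is claimed as new.
The vector case is the Hilbert space Bernstein inequality of Pinelis and Sakhanenko~\cite{PS} (see also~\cite{Yurinskii}), from whom we take the use of $\cosh$.
The matrix case is a bound of the kind given by~\cite[Theorem 6.2]{Tropp12}.

Expansions over set partitions are classical for scalar sums, as are expansions over closed walks for matrices~\cite{FK}.
Closest to our count is the work of Lu and Peng~\cite{LP}, who sum edge weights in reverse order of discovery.
They enumerate the shapes of walks and obtain a sharper norm bound, but for degrees much larger than $\ln^4 n$.
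Moment methods that reach logarithmic degrees appear in~\cite{Khorunzhy,BvH}.
Bounding a trace moment one pairing at a time is the method of Buchholz~\cite{Buchholz}; a version with walks, for Gaussian entries, is in~\cite[Appendix A]{Yoshida}.
We use all partitions instead of pairings, which makes symmetrization unnecessary, and we treat vector sums as walks on a graph with one node.

\subsection{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the model.
Section~\ref{sec:results} states the results and describes the idea.
All proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:discussion} comments on their scope.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Networks and the stochastic block model}
Each of $n$ nodes has a fixed label $g_i\in\{1,\dots,k\}$.
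The matrix $\bm A\in\{0,1\}^{n\times n}$ is symmetric, and its entries on and above the diagonal are independent with means $p_{ij}=\Omega_{g_ig_j}$, where $\bm\Omega\in[0,1]^{k\times k}$ is symmetric.
Put $\EA=\E\bm A$, $\bm D=\diag(\bm A\bm 1)$, and $\ED=\E\bm D=\diag(\delta_1,\dots,\delta_n)$.
As in~\cite{SST}, for $0<\epsilon<1$ the model belongs to the class $\mathcal M_n(\epsilon)$ if
\begin{equation}\label{eq:degree}
  \dmin:=\min_i\delta_i>27\ln(4n/\epsilon).
\end{equation}
The normalized matrices are
\[
  \nA=\bm D^{-1/2}\bm A\bm D^{-1/2},\qquad \nEA=\ED^{-1/2}\EA\ED^{-1/2},
\]
with a zero row and column in $\nA$ for any isolated node.
Apart from such rows and columns, both are symmetric and similar to stochastic matrices, so $\|\nA\|\le1$ and $\|\nEA\|\le 1$.
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\nEA$ in order of decreasing magnitude.
Since $\EA$ has at most $k$ distinct rows, $\mu_i=0$ for $i>k$.

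\subsection{Sub-Gaussian norms}
For a real random variable $x$, let $\|x\|_{L^r}=(\E|x|^r)^{1/r}$.
Its sub-Gaussian norm is $\|x\|_{\Psi_2}=\sup_{r\ge1}r^{-1/2}\|x\|_{L^r}$.

\section{The blind identification problem}\label{sec:problem}
The system matrix in~\eqref{eq:dynamics} and its ensemble counterpart are
\[
  f(\bm A)=\sum_{\ell=1}^R\alpha_\ell\nA^\ell,\qquad
  f(\EA)=\sum_{\ell=1}^R\alpha_\ell\nEA^\ell .
\]
The principal case is the diffusion $f(\bm A)=\nA$.
The initial states obey the hypotheses of~\cite{SST}.

\begin{assumption}\label{ass:moments}
The vectors $\bm x_0^{(1)},\dots,\bm x_0^{(s)}$ are independent of $\bm A$ and are i.i.d.\ copies of a vector $\bm x_0$ with mean zero and covariance $\bm I$.
For an absolute constant $c_0>0$ and all $\bm w\in\mathbb R^n$, we have $c_0\|\bm w^\top\bm x_0\|_{\Psi_2}^2\le\E(\bm w^\top\bm x_0)^2$.
\end{assumption}

By the definition of the sub-Gaussian norm, this gives
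\begin{equation}\label{eq:moments}
  \big\|(\bm w^\top\bm x_0)^2\big\|_{L^r}\le \frac{2r}{c_0}\,\|\bm w\|^2,\qquad r\ge1 .
\end{equation}
Fix integers $s\ge2$ and $T\ge0$, and let $\bar{\bm x}_T$ be the average of the $s$ snapshots.
The sample covariance, the covariance given $\bm A$, and the ensemble covariance are, respectively,
\[
  \sCov=\frac1s\sum_{i=1}^s(\bm x_T^{(i)}-\bar{\bm x}_T)(\bm x_T^{(i)}-\bar{\bm x}_T)^\top,
  \qquad \Cov=f(\bm A)^{2T},\qquad \bm S(T)=f(\EA)^{2T}.
\]
Blind identification uses the observable matrix $\sCov$ in place of $\bm S(T)$, so the task is to bound their distance.

\section{Concentration of the sample covariance}\label{sec:results}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\bm A$ be drawn from an SBM in $\mathcal M_n(\epsilon)$, let Assumption~\ref{ass:moments} hold, and let $f(\bm A)=\nA$.
With probability at least $1-2s^{-1}-\epsilon$,
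\[
  \big\|\sCov-\bm S(T)\big\|\le 2TM+B(T),
\]
where
\begin{align*}
  M&=3\sqrt{\frac{3\ln(4n/\epsilon)}{\dmin}},\\
  B(T)&=C\Big(1+\sum_{i=2}^k\min\{1,|\mu_i|+M\}^{2T}+(n-k)M^{2T}\Big)\sqrt{\frac{\ln s}{s}}.
\end{align*}
One may take $C=3K+9K^2$ with $K=6\mathrm e/c_0$.
\end{theorem}

This is~\cite[Theorem 4.1]{SST}, where the probability is $1-5s^{-1}-2\epsilon$ and a footnote improves it to $1-5s^{-1}-\epsilon$.
There, as here, $C$ depends only on $c_0$.
The next statement is the counterpart of~\cite[Theorem 4.2]{SST}.

\begin{theorem}\label{thm:filter}
Let $f$ be a filter as in Section~\ref{sec:problem} with $\|f(\bm A)\|\le1$ and $\|f(\EA)\|\le1$.
Then Theorem~\ref{thm:main} holds for $f$, with $M$ replaced by $M_f=M\sum_{\ell=1}^R\ell|\alpha_\ell|$ and the $\mu_i$ replaced by the eigenvalues of $f(\EA)$ in order of decreasing magnitude.
\end{theorem}

\begin{remark}
In~\cite{SST}, $M_f$ is printed without absolute values.
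They are needed when coefficients can be negative: for $f(\bm A)=-\nA$ and $T\ge1$, the printed bound is negative for large $s$.
The stability condition is stated there for $f(\bm A)$, and the comparison of powers uses it for $f(\EA)$ too.
Neither point affects Theorem~\ref{thm:main}.
\end{remark}

\subsection{Proof ideas}
An even power of the norm of a symmetric matrix is bounded by a sum over closed walks.
An even power of the norm of a sum of vectors is also a sum over closed walks, on a graph with one node and one loop for each vector.

We record only which steps of a walk use the same edge.
A repeated step then involves no choice, and a new edge must be chosen at a node that is already known.
The shape of the walk therefore plays no role.
What remains is a sum over set partitions, which is a coefficient of an exponential series.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{A tail bound from closed walks}
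Let $\nu>0$.
We call a finite family $(\bm\xi_e)$ of independent, zero-mean random vectors in a Euclidean space \emph{$\nu$-Bernstein} if
\begin{equation}\label{eq:bernstein}
  \sum_e\E\|\bm\xi_e\|^r\le\frac{r!}{2}\,\nu^{1-r}\qquad\text{for all integers }r\ge2 .
\end{equation}

\begin{lemma}\label{lem:tail}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $W=\|\sum_e\bm\xi_e\|$ for a $\nu$-Bernstein family $(\bm\xi_e)$, and $N=1$.
\item[(b)] $W=\|\bm X\|$ for a real symmetric $N\times N$ matrix $\bm X$ with independent entries on and above the diagonal, and the entries of each row form a $\nu$-Bernstein family.
\end{itemize}
Then, for all $u>0$,
\[
  \mathbb P(W\ge u)\le 2N\exp\Big(-\frac{\nu u^2}{2+2u}\Big).
\]
\end{lemma}

\begin{proof}
Place the variables on the edges of an auxiliary graph with $N$ nodes.
In case (a), take one node with a loop $e$ for each $\bm\xi_e$.
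In case (b), take the complete graph with one loop at each node, and set $\bm\xi_{\{i,j\}}=X_{ij}$.
In both cases~\eqref{eq:bernstein} holds for the edges at any given node.
A walk is specified by its starting node and its successive edges $e_1,\dots,e_m$.
For even $m\ge2$,
\begin{equation}\label{eq:walks}
  W^m\le\sum_{\text{closed walks of length }m}
  \langle\bm\xi_{e_1},\bm\xi_{e_2}\rangle
  \langle\bm\xi_{e_3},\bm\xi_{e_4}\rangle\cdots
  \langle\bm\xi_{e_{m-1}},\bm\xi_{e_m}\rangle,
\end{equation}
because the right-hand side equals $W^m$ in case (a) and $\tr\bm X^m$ in case (b).

The \emph{pattern} of a walk is the partition of $\{1,\dots,m\}$ in which two steps share a class exactly when they use the same edge.
List the classes in order of first appearance, with sizes $r_1,\dots,r_j$ and edges $a_1,\dots,a_j$.
If some $r_i=1$, the walk's term in~\eqref{eq:walks} is linear in $\bm\xi_{a_i}$, so its mean is zero by independence.
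Otherwise its mean is at most $\prod_i\E\|\bm\xi_{a_i}\|^{r_i}$, by Cauchy--Schwarz and independence.

Fix the starting node and a pattern with all $r_i\ge2$.
The edges $a_1,\dots,a_{i-1}$ determine every step before the first use of $a_i$, so they determine a node to which $a_i$ must be incident.
We can thus sum over $a_j$, then over $a_{j-1}$, and so on, applying~\eqref{eq:bernstein} each time.
These walks contribute at most
\[
  \prod_{i=1}^j\frac{r_i!}{2}\,\nu^{1-r_i}=\nu^{-m}\Big(\frac\nu2\Big)^{j}\,r_1!\cdots r_j!
\]
to the mean of the right-hand side of~\eqref{eq:walks}.

There are $m!/(r_1!\cdots r_j!)$ ordered partitions with class sizes $r_1,\dots,r_j$, and a partition with $j$ classes has $j!$ orderings.
Summing over patterns and over the $N$ starting nodes gives
\[
  \frac{\E(\nu W)^m}{m!}\le N\sum_{j\ge1}\ \sum_{\substack{r_1+\dots+r_j=m\\ r_1,\dots,r_j\ge2}}\frac{(\nu/2)^j}{j!}.
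\]
The double sum is the coefficient of $z^m$ in $\exp\big(\frac\nu2(z^2+z^3+\cdots)\big)$, a series with constant term $1$ and nonnegative coefficients.
Hence
\[
  \E\cosh(z\nu W)\le N\exp\Big(\frac{\nu z^2}{2(1-z)}\Big),\qquad 0<z<1 .
\]
By Markov's inequality, $\mathbb P(W\ge u)\le2\mathrm e^{-z\nu u}\,\E\cosh(z\nu W)$.
Take $z=u/(1+u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Following~\cite{SST}, we split the error as
\begin{equation}\label{eq:split}
  \|\sCov-\bm S(T)\|\le\|\sCov-\Cov\|+\|\Cov-\bm S(T)\| .
\end{equation}

\subsubsection{The sampling term in~\eqref{eq:split}}

\begin{lemma}\label{lem:samples}
Under Assumption~\ref{ass:moments}, for any $f$ and conditionally on any value of $\bm A$, with probability at least $1-2s^{-1}$,
\[
  \|\sCov-\Cov\|_F\le C\,\tr\Cov\,\sqrt{\frac{\ln s}{s}} .
\]
\end{lemma}

\begin{proof}
The snapshots have the form $\bm y_i=\bm H\bm x_0^{(i)}$ for a fixed matrix $\bm H$, and their covariance is $\bm\Sigma=\Cov=\bm H\bm H^\top$.
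The case $\bm H=\bm 0$ is trivial, so by scaling we may assume $\tr\bm\Sigma=\|\bm H\|_F^2=1$.
Apply~\eqref{eq:moments} to each row of $\bm H$ and use the triangle inequality in $L^r$ to get
\[
  1=\E\|\bm y_i\|^2\le\big\|\,\|\bm y_i\|^2\big\|_{L^r}\le 2r/c_0 .
\]
Regard $\bm z_i=(\bm y_i\bm y_i^\top-\bm\Sigma,\ \bm y_i)$ as a zero-mean vector in $\mathbb R^{n^2+n}$.
Since $\|\bm\Sigma\|_F\le\tr\bm\Sigma=1$, we have
$\|\bm z_i\|\le\|\bm y_i\|^2+1+\|\bm y_i\|\le\frac32(\|\bm y_i\|^2+1)$.
Therefore
\[
  \E\|\bm z_i\|^r\le(6r/c_0)^r\le\frac{r!}{2}K^r,
\]
where the last step uses $\mathrm e^r\ge \frac{r^{r-1}}{(r-1)!}+\frac{r^r}{r!}=\frac{2r^r}{r!}$.
The vectors $\bm z_i/(Ks)$ thus form an $s$-Bernstein family.

Apply Lemma~\ref{lem:tail}(a) with $u=3\sqrt{(\ln s)/s}$.
As $u\le3$, we have $su^2/(2+2u)\ge\ln s$.
So, with probability at least $1-2s^{-1}$, both parts of $\frac1s\sum_i\bm z_i$ have Euclidean norm at most $Ku$.
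On this event, with $\bar{\bm y}=\frac1s\sum_i\bm y_i$,
\[
  \|\sCov-\bm\Sigma\|_F
  =\Big\|\frac1s\sum_{i=1}^s(\bm y_i\bm y_i^\top-\bm\Sigma)-\bar{\bm y}\bar{\bm y}^\top\Big\|_F
  \le Ku+K^2u^2\le(3K+9K^2)\sqrt{\frac{\ln s}{s}} .\qedhere
\]
\end{proof}

\subsubsection{The network term in~\eqref{eq:split}}

\begin{lemma}\label{lem:network}
For an SBM in $\mathcal M_n(\epsilon)$, we have $\|\nA-\nEA\|\le M$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Let $\bm X=\ED^{-1/2}(\bm A-\EA)\ED^{-1/2}$ and $\bm Q=\ED^{-1/2}\bm D^{1/2}$, so that
\[
  X_{ij}=\frac{A_{ij}-p_{ij}}{\sqrt{\delta_i\delta_j}},\qquad
  Q_{ii}^2-1=\sum_{j=1}^n\frac{A_{ij}-p_{ij}}{\delta_i}.
\]
Both denominators are at least $\sqrt{\delta_i\dmin}$.
For $r\ge2$ we have $\E|A_{ij}-p_{ij}|^r\le\operatorname{Var}A_{ij}\le p_{ij}$, and hence
\[
  \sum_{j=1}^n\frac{\E|A_{ij}-p_{ij}|^r}{(\delta_i\dmin)^{r/2}}
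  \le\frac{\delta_i}{(\delta_i\dmin)^{r/2}}\le\dmin^{1-r}.
\]
So Lemma~\ref{lem:tail} applies with $\nu=\dmin$: case (b) to $\bm X$, and case (a) to each of the $n$ sums $Q_{ii}^2-1$.
Take $u=M/3$, which is less than $1/3$ by~\eqref{eq:degree}.
Outside an event of probability at most $4n\exp(-\dmin u^2/3)=\epsilon$,
\[
  \|\bm X\|\le u\qquad\text{and}\qquad\max_i|Q_{ii}^2-1|\le u .
\]
Then $\frac12\le Q_{ii}\le2$, so no node is isolated and $|Q_{ii}-1|\le u/(1+Q_{ii})\le\frac23u$.
Since $\bm Q\nA\bm Q=\nEA+\bm X$,
\[
  \|\nA-\nEA\|=\|\bm X+(\bm I-\bm Q)\nA+\bm Q\nA(\bm I-\bm Q)\|
  \le u+\tfrac23u+\tfrac43u=M .\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
With probability at least $1-2s^{-1}-\epsilon$, the conclusions of Lemmas~\ref{lem:samples} and~\ref{lem:network} both hold.
As $\nA$ and $\nEA$ have norm at most one,
\begin{equation}\label{eq:powers}
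  \|\Cov-\bm S(T)\|=\Big\|\sum_{t=0}^{2T-1}\nA^t(\nA-\nEA)\nEA^{2T-1-t}\Big\|\le2TM .
\end{equation}
Order the eigenvalues $\lambda_i$ of $\nA$ by decreasing magnitude.
The span of the first $i$ eigenvectors of $\nA$ contains a unit vector $\bm v$ orthogonal to the first $i-1$ eigenvectors of $\nEA$.
This gives Weyl's inequality $|\lambda_i|\le\|\nA\bm v\|\le\|\nEA\bm v\|+M\le|\mu_i|+M$.
Also $|\lambda_i|\le1$, and $\mu_i=0$ for $i>k$, so
\begin{equation}\label{eq:trace}
  \tr\Cov=\sum_{i=1}^n|\lambda_i|^{2T}\le1+\sum_{i=2}^k\min\{1,|\mu_i|+M\}^{2T}+(n-k)M^{2T}.
\end{equation}
By Lemma~\ref{lem:samples} and $\|\cdot\|\le\|\cdot\|_F$, the first term on the right of~\eqref{eq:split} is at most $B(T)$.
The second is bounded by~\eqref{eq:powers}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}
\begin{proof}
On the event of Lemma~\ref{lem:network}, telescoping as in~\eqref{eq:powers} gives $\|\nA^\ell-\nEA^\ell\|\le\ell M$, and so $\|f(\bm A)-f(\EA)\|\le M_f$.
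Both matrices are symmetric with norm at most one, and $f(\EA)$ has rank at most $k$ because the filter has no constant term.
These are the only properties used in~\eqref{eq:powers} and~\eqref{eq:trace}.
Since Lemma~\ref{lem:samples} holds for every $f$, the conclusion follows as before.
\end{proof}

\section{Discussion}\label{sec:discussion}
The concentration theorem behind blind identification of an SBM needs only one probabilistic estimate.
The block structure entered only through the rank of $\EA$.
The proof therefore applies unchanged to any random graph with independent edges that satisfies~\eqref{eq:degree} and has $\operatorname{rank}\EA\le k$, such as a degree-corrected SBM.

The count in Lemma~\ref{lem:tail} is short because it ignores the geometry of the walks, and this limits its reach.
It does not remove the factor $\sqrt{\ln n}$ from $M$, as the finer enumeration in~\cite{LP} does for denser models.
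It also uses the independence of the matrix entries, so it is not a proof of the general matrix Bernstein inequality.
Theorem~\ref{thm:main} requires neither of these.

\end{document}
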